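\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cM{{\cal M}}
\def\wmin{w_{\rm min}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}
\title{The Sample Complexity of Learning Well-Conditioned\\ Mixtures of Discrete Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples it takes to learn a mixture of $r$ product distributions over $\{1,\dots,\ell\}^n$ whose second moment is incoherent and well conditioned. Jain and Oh gave a spectral algorithm for this class. With the other parameters fixed, it recovers the mixture from $O(\ell^3/\wmin)$ samples, and they conjectured that the dependence on the smallest weight $\wmin$ can be removed.

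We show that the answer is the square root of their bound, $\ell^{3/2}/\sqrt{\wmin}$, so the conjecture is false. One \emph{known} component of weight $\Theta(1/\ell)$ can raise the cost of learning the other components from about $\ell^{3/2}$ to $\ell^2$. For large alphabets and small error, our lower bound and a polynomial time algorithm agree in every parameter of the problem, including the condition number, up to a factor $O(\log r)$.

For learning the distribution instead of its parameters, about $\ell$ samples suffice with unlimited computation, and we show that about $\ell^{3/2}$ suffice in polynomial time for each fixed $r$. If noisy XOR is hard, no smaller exponent works for all $r$, even with uniform weights and condition number two.
\end{abstract}

\section{Introduction}

A mixture of $r$ product distributions over $[\ell]^n$ generates a sample in two steps. It picks a hidden type $q\in[r]$ with probability $w_q$, and then it draws the coordinates $y_1,\dots,y_n$ independently, from distributions that depend on $q$. We encode $y$ by $x\in\{0,1\}^{\ell n}$, whose $i$-th block is the indicator vector of $y_i$. Put $\pi_q=\E[x\mid q]$ and
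\[
M_2=\sum_{q\in[r]}w_q\,\pi_q\pi_q^T .
\]
Let $\sigma_1\ge\dots\ge\sigma_r$ be the top eigenvalues of $M_2$, let the columns of $U$ be corresponding orthonormal eigenvectors, and let $U^{(i)}\in\R^{\ell\times r}$ be the $i$-th block of $U$. We study the class $\cM=\cM(n,\ell,r,\mu,\kappa,\wmin)$ of mixtures satisfying
\[
\sigma_1\le\kappa\,\sigma_r,\qquad \max_i\|U^{(i)}\|\le\mu\sqrt{r/n},\qquad \min_q w_q\ge\wmin .
\]
There are two natural goals:
\begin{itemize}
\item estimate the parameters $w_q$ and $\pi_q$;
\item output a distribution close to the mixture, in total variation or KL-divergence.
\end{itemize}

Jain and Oh \cite{JO14} achieved both in polynomial time, for general $\ell$ and $r$, when $n\ge C\kappa^{4.5}\mu^4r^{3.5}$. For parameter error $\eps$, their sample bound is of order
\begin{equation}\label{eq:JO}
\frac{\mu^6r^6\kappa^9\,(n/\sigma_1)^3\log n}{\wmin\,\eps^2},
\end{equation}
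and $n/\sigma_1$ can be as large as $\ell$. They left the dependence on $\kappa$ as an open question. They also conjectured that $1/\wmin$ is unnecessary, on the grounds that a component lighter than the sampling noise could be ignored without loss of accuracy.

We determine how far these guarantees can be improved. Table~\ref{tab} shows the dependence on $\ell$ and $\wmin$, and Corollary~\ref{coro:tight} gives the dependence on all parameters. Our lower bounds allow $n$ to be arbitrarily large in terms of $r,\mu,\kappa$, so they hold under the hypotheses of \cite{JO14}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
& \cite{JO14} & Upper bound (polynomial time) & Lower bound\\ \hline
Parameters & $\ell^3/\wmin$ & $\ell^{3/2}/\sqrt{\wmin}$ & $\ell^{3/2}/\sqrt{\wmin}$ (any estimator)\\ \hline
Distribution & $\ell^{14}/\wmin^2$ & $\ell^{3/2}$ & $\ell^{3/2-\gamma}$ (polynomial time)\\ \hline
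\end{tabular}
\caption{Sample complexity up to logarithms, for fixed $n,r,\mu,\kappa$ and accuracy. Here $\wmin\ge1/(\kappa\ell)$, which every mixture in the class satisfies. The last entry assumes that noisy XOR is hard and that $r$ is large in terms of $\gamma>0$.}\label{tab}
\end{table}

The exponent $3/2$ comes from a mismatch between Euclidean norm and probability. A single symbol of probability $\ell^{-1/2}$ contributes as much to $M_2$ as a uniform distribution on the whole alphabet. A few such symbols can therefore make $M_2$ well conditioned while rarely appearing. If they carry all the information about the weights, we must wait for three of them in one sample, and this takes $\ell^{3/2}$ samples.

A light component exploits the mismatch further. With weight $\wmin$, it can emit these symbols $\wmin^{-1/2}$ times more often than the others do without spoiling the condition number. It then emits single symbols less often than the heavy components, and pairs about as often. It emits \emph{triples} $\wmin^{-1/2}$ times more often, which buries the informative ones.

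For the second goal, we use the rare symbols to reveal the type of a sample and we hide a parity problem in the common ones. With $\ell^{3/2-\gamma}$ samples, only about $\ell^{1-\gamma}$ types are revealed. We show that this is too few to help an efficient algorithm.

\section{Related Work}

Feldman, O'Donnell and Servedio \cite{FOS08} learn arbitrary mixtures of product distributions when $r$ and $\ell$ are constant. For incoherent mixtures, Anandkumar, Hsu and Kakade \cite{AHK12} split the coordinates at random into three views, following \cite{CR08}. Jain and Oh instead complete the missing entries of the moments. Schramm and Weitz \cite{SW15} weakened the condition on $n$ for binary alphabets and allowed linearly dependent means. These works give upper bounds. The lower bounds of \cite{RSS14,GJM24} are exponential in $r$, and they concern classes in which the means need not be linearly independent. We know of no earlier lower bound for $\cM$ that is superlinear in $\ell$.

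Nearly linear dependence on $\ell$ is possible in some neighboring problems. Examples are low-rank distributions of two coordinates \cite{HKKV18,JOr20} and topic models that satisfy a width condition \cite{RSS14}. These methods first equalize the frequencies of the symbols. Our hard instances become ill conditioned under such a rescaling, and our bounds show that no preprocessing gives a linear rate on $\cM$. Tang et al.\ \cite{TCK26} study optimal estimation of the joint distribution in discrete multi-view models.

Our algorithm is built from known parts: the random views of \cite{AHK12}, the symmetrization and tensor power method of \cite{AGH14}, and a classical one-step correction. The improvement comes from a variance bound, Lemma~\ref{lem:var}. Our statistical lower bounds use the methods of Le Cam and Assouad \cite{Tsy09}. That a little contamination can mask a rare informative event is familiar from robust testing \cite{Hub65}; here the contamination is itself a component of a well-conditioned mixture.

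Encoding a parity as a mixture is standard (see \cite{FOS08}), and Barak and Moitra \cite{BM16} connected XOR to the sample complexity of tensor problems. The usual parity mixture has $\sigma_r=0$. Making it well conditioned leaks information about the secret, and our reduction has to simulate this leak. It does so with the standard device of multiplying equations that share a variable. See \cite{BH26} for reductions between XOR problems of different arities.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and tensors. Let $B$ be the matrix with columns $B_q=\sqrt{w_q}\,\pi_q$, so that $M_2=BB^T$. A superscript $(i)$ selects the $i$-th block of rows. We put $\lambda_q=w_q^{-1/2}$ and
\[
\rho=\frac{\mu^2r}{n},\qquad s=\frac{\mu\kappa\sqrt{r\ell}}{n},\qquad V=\frac{(s+\wmin^{-1/2})^3}{\sqrt{\wmin}},\qquad \Gamma=\ell(1+s)+V .
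\]
Since $\sum_iU^{(i)T}U^{(i)}=I$, we may assume throughout that $1\le\mu^2r\le n$.

\section{Main results}

Call an estimate \emph{$\eps$-accurate} if, after a permutation of the components,
\[
|\wh w_q-w_q|\le\eps\quad\text{and}\quad\|\wh\pi_q-\pi_q\|\le\eps\sqrt{\sigma_1/w_q}\qquad\text{for all }q .
\]
This implies the guarantee of \cite{JO14}, which allows the larger error $\eps\sqrt{r w_{\rm max}\sigma_1/\wmin}$ in $\pi_q$. Let $N^*(\eps)$ be the least number of samples with which some estimator is $\eps$-accurate with probability $9/10$ on every mixture in $\cM$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $r\ge3$, $\kappa\ge100$ and $\wmin\le1/(2r)$.
\begin{enumerate}
\item[(a)] If $\ell\ge600\,n^2/(\mu^2r\wmin)$ and $\eps\le1/50$, then
\[
N^*(\eps)\ \ge\ \frac{c\,s^3}{\sqrt{\wmin}\;\eps^2}.
\]
This holds even if only the largest weight has to be estimated.
\item[(b)] If $\ell\ge150\,\mu^2r/\wmin$ and $\eps\le c/\sqrt{\kappa+ns}$, then $N^*(\eps)\ge c\,\ell(1+s)/\eps^2$.
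\end{enumerate}
\end{theorem}

The hard instances have $\sigma_1=\Theta(n/\ell)$, so the factor $(n/\sigma_1)^3$ in \eqref{eq:JO} is of order $\ell^3$ on them. For the upper bounds, fix a large absolute constant $C_0$ and assume
\begin{equation}\label{eq:n}
n\ge C_0\,\mu^2r^2\kappa .
\end{equation}
Up to the constant, this is weaker than the hypothesis of \cite{JO14}. Let $N_0=C\kappa\ell(\kappa+s)\log(n\ell)$.

\begin{theorem}[Finite sample bound]\label{thm:upper}
Assume \eqref{eq:n}. A polynomial time algorithm is $\eps$-accurate with probability $9/10$ on every mixture in $\cM$, using
\begin{enumerate}
\item[(a)] $N_0+Cr^3\,\Gamma/\eps^2$ samples, if $\eps\le1/r$;
\item[(b)] $N_0+C\log(2r)\,\Gamma/\eps^2$ samples, if $\eps\le\sqrt{\wmin/r^7}$.
\end{enumerate}
\end{theorem}

For large alphabets the two theorems match. The restriction $\eps=O(\ell^{-1/2})$ below is also made in \cite{JO14}.

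\begin{coro}[Sample complexity]\label{coro:tight}
Assume \eqref{eq:n} and the hypotheses of Theorem~\ref{thm:lower}(a). For $\eps\le c\min\{\ell^{-1/2},\sqrt{\wmin/r^7}\}$,
\[
N^*(\eps)\;=\;L\cdot\frac{\ell^{3/2}}{\eps^2}\left(\frac{\mu\kappa\sqrt r}{n}+\frac1{\sqrt{\wmin}}\Big(\frac{\mu\kappa\sqrt r}{n}\Big)^3\right)\qquad\text{with}\quad c\le L\le C\log r .
\]
\end{coro}

Thus the right power of the condition number is three. The factor $\wmin^{-1/2}$ does not reflect any difficulty in learning the light component itself, as the next statement shows.

\begin{coro}[A light component cannot be ignored]\label{coro:light}
Fix $\mu\ge1$, $\kappa\ge100$ and $n\ge9C_0\mu^2\kappa$, and let $\ell\to\infty$. There are a family of two-component mixtures with weights in $[0.4,0.6]$, and one further product distribution, with the following properties.
\begin{enumerate}
\item[(i)] The family can be learned to accuracy $1/100$ from $O(\ell^{3/2}\log\ell)$ samples.
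\item[(ii)] Add the further distribution to each member as a known third component of weight $\Theta(1/\ell)$. The resulting mixtures have incoherence at most $\mu$ and condition number at most $\kappa$, but estimating their largest weight to within $1/100$ takes $\Omega(\ell^2)$ samples.
\end{enumerate}
\end{coro}

At the sample size $N$ in (i), the sampling noise $N^{-1/2}$ is about $\ell^{-3/4}$, far above the added weight.

We turn to learning the distribution. Here $\wmin$ does disappear.

\begin{theorem}[Learning the distribution]\label{thm:density}
Assume \eqref{eq:n} and let $\eta\in(0,1/2)$. Given $N_0+Cn^2r^2\ell(1+s)\log(n\ell/\eta)/\eta^2$ samples from a mixture in $\cM$, one can compute in time $(n\ell/\eta)^{O(r^2)}$ a mixture of $r$ product distributions that is within total variation $\eta$ of it with probability $9/10$.
\end{theorem}

For fixed $n,r,\mu,\kappa,\eta$ this is $O(\ell^{3/2}\log\ell)$. Passing to KL-divergence costs further logarithms only. With unlimited time, $O(\ell\log\ell)$ samples suffice. (Section~\ref{sec:pfdensity} proves both remarks.) We show that the gap is inherent under the following hypothesis.

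A \emph{$k$-XOR equation} for a secret $\xi\in\{\pm1\}^D$ consists of independent uniform indices $a_1,\dots,a_k\in[D]$ and the label $\prod_j\xi(a_j)$, negated independently with probability $\nu$.

\begin{hyp}[Noisy XOR]\label{hyp}
For some odd $k\ge3$ and all constants $\gamma,\nu\in(0,1/2)$, no randomized polynomial time algorithm distinguishes the following with constant advantage for all large $D$: a list of $D^{3/2-\gamma}$ independent $k$-XOR equations for a uniform secret, and such a list with uniformly random labels.
\end{hyp}

The usual conjecture asserts this for every $k\ge3$ and up to $D^{k/2-\gamma}$ equations; see \cite{Ale03,BM16,BH26}.

\begin{theorem}[Computational lower bound]\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For every $\gamma\in(0,1/2)$ there is an $r$ such that the following holds for every fixed $n\ge r$. No algorithm using $\ell^{3/2-\gamma}$ samples and ${\rm poly}(\ell)$ time learns every mixture with uniform weights, $\kappa=2$ and $\mu=\sqrt{2/r}$ to total variation $1/10$ with probability $9/10$. The output may be any distribution, given by a circuit that evaluates its probabilities.
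\end{theorem}

By Pinsker's inequality, the same holds for KL-divergence $1/50$.

\section{Algorithm}\label{sec:alg}

The algorithm has three stages, each using fresh samples. A hat on a moment denotes its empirical value.

\paragraph{Stage 1: three whitened views.}
Average $xx^T$ over $N_0$ samples and set the diagonal blocks to zero, obtaining $S$. Let $(\wh U,\wh\Sigma)$ be its top $r$ eigenpairs, and put $Q=\wh U\wh\Sigma^{-1/2}$. Assign each coordinate independently to a uniformly random view $g\in\{1,2,3\}$. Let $Q_g$ equal $3Q$ on the blocks of view $g$ and zero elsewhere. Put $z_g=Q_g^Tx$ and $R_g=Q_g^TB$.

\begin{lemma}\label{lem:views}
Assume \eqref{eq:n}. With probability $0.98$, for every $g$ we have $\|Q_g\|^2\le10/\sigma_r$, and the singular values of $R_g$ lie in $[1/2,2]$.
\end{lemma}

\paragraph{Stage 2: decomposition.}
Write $g'=g+1$ and $g''=g+2$ modulo $3$, and let the subscript $[g]$ select the rows in view $g$. The views are independent given the type, and $\E[z_g\mid q]=\lambda_qR_ge_q$. Hence, for $g\ne h$,
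\begin{equation}\label{eq:moments}
\begin{gathered}
P_{gh}\equiv\E[z_gz_h^T]=R_gR_h^T,\qquad K_g\equiv\E[x_{[g]}z_{g'}^T]=B_{[g]}R_{g'}^T,\\
T\equiv\E[z_1\otimes z_2\otimes z_3]=\sum_q\lambda_q\,R_1e_q\otimes R_2e_q\otimes R_3e_q .
\end{gathered}
\end{equation}
Note that $P_{32}P_{12}^{-1}P_{13}=R_3R_3^T$. Define
\[
F_3=(P_{32}P_{12}^{-1}P_{13})^{-1/2},\qquad F_1=F_3P_{32}P_{12}^{-1},\qquad F_2=F_3P_{31}P_{21}^{-1}.
\]
Then $F_gR_g$ is the same orthogonal matrix $O=[o_1\,\dots\,o_r]$ for all $g$. Consequently,
\begin{equation}\label{eq:G}
G\equiv(F_1\otimes F_2\otimes F_3)\,T=\sum_q\lambda_q\,o_q^{\otimes3},\qquad (B_q)_{[g]}=K_gF_{g'}^To_q .
\end{equation}
Compute $\wh F_g$ and $\wh G$ from the empirical moments, symmetrizing $\wh G$ and the matrix under the square root. Decompose $\wh G$ by the tensor power method to get $(\wh\lambda_q,\wh o_q)$, and obtain $\wh B_q$ from \eqref{eq:G}. The estimates are $\wh w_q=\wh\lambda_q^{-2}$ and $\wh\pi_q=\wh\lambda_q\wh B_q$.

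The sampling error is governed by the next lemma. It uses the fact that the variance of an indicator is at most its mean, which is in turn controlled by the diagonal of $M_2$.

\begin{lemma}\label{lem:var}
Let $u_1,u_2,u_3\in\R^{\ell n}$ be supported on disjoint sets of blocks, with $\|u_g\|^2\le1/\sigma_r$ and $\|B^Tu_g\|\le1$. Put $X_g=\ip{u_g}{x}$. Then
\[
\E[X_1^2]\le1+s,\qquad\E[X_1^2X_2^2]\le\wmin V,\qquad\E[X_1^2X_2^2X_3^2]\le V .
\]
\end{lemma}

\paragraph{Stage 3: correction.}
This stage only serves to replace $r^3$ by $\log(2r)$. Order the components so that $\wh\lambda_1\le\dots\le\wh\lambda_r$. Replace $z_g$ by $\wh O^T\wh F_gz_g$. Then \eqref{eq:moments} holds with $R_g$ replaced by $\wh O^T\wh F_gR_g\equiv I+E_g$. Estimate these new moments from fresh samples. Let $\wh T^g_{jk}$ be the entry of $\wh T$ with index $j$ in position $g$ and index $k$ in the other two positions. Put
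\[
(\wh E_g)_{jk}=\begin{cases}
\wh T^g_{jk}/\wh\lambda_k,& j<k,\\
(\wh P_{gg'})_{jk}-(\wh E_{g'})_{kj},& j>k,\\
\frac12\big((\wh P_{gg'}+\wh P_{gg''}-\wh P_{g'g''})_{jj}-1\big),& j=k,
\end{cases}
\]
\[
\widetilde\lambda_q=\wh T_{qqq}-\wh\lambda_q\sum_g(\wh E_g)_{qq},\qquad(\widetilde B_q)_{[g]}=\wh K_g\big(e_q-\wh E_{g'}^Te_q\big).
\]
Do this on $C\log(2r)$ independent batches. For each $\widetilde\lambda_q$ and each $\widetilde B_q$, keep the copy whose median distance to the other copies is smallest. Use these in place of $\wh\lambda_q$ and $\wh B_q$ in the final estimates.

\section{Hard Instances}\label{sec:inst}

One family proves both parts of Theorem~\ref{thm:lower}. Assume $r\ge3$, $\kappa\ge100$, $\wmin\le1/(2r)$ and $\ell\ge150\mu^2r/\wmin$; the last bound also follows from the hypothesis of part (a). Let $m=\lceil1/\rho\rceil$ if this is at most $n/2$, and $m=n$ otherwise. Then $1/\rho\le m\le4/\rho$. Call the first $m$ coordinates \emph{active}. Put
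\[
D=\Big\lfloor\frac{\ell-r-1}2\Big\rfloor\ge\frac\ell4,\qquad\theta=\sqrt{\frac n{mD}},\qquad\delta=\theta\sqrt{\frac6\kappa}.
\]
These satisfy
\begin{equation}\label{eq:sizes}
\theta\le\frac{\sqrt{\wmin}}6,\qquad\delta\le\frac\theta4,\qquad m\theta\le4\sqrt{\frac n{\rho\ell}},\qquad\frac{m\delta^2}\theta\le\frac{24}s .
\end{equation}

The family is indexed by $p\in[0.5,0.6]$, $\zeta\in[0,1/4]$ and $\xi\in\{\pm1\}^{n\times D}$. Components $3,\dots,r$ have weight $\wmin$. Components $1$ and $2$ are \emph{heavy}, with weights $p\omega$ and $(1-p)\omega$, where $\omega=1-(r-2)\wmin\ge1/2$. Define
\[
t_1=\sqrt{\frac{1-p}p},\qquad t_2=-\sqrt{\frac p{1-p}},\qquad\theta_1=\theta_2=\theta,\qquad\theta_3=\frac\theta{\sqrt{\wmin}},
\]
and let all other $t_q$ and $\theta_q$ be zero. Given that the type is heavy, $t_q$ has mean $0$ and variance $1$ for every $p$. In an active coordinate $i$, component $q$ emits:
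\begin{itemize}
\item the \emph{signal} symbol $\pm$, with probability $\theta_q\pm\delta t_q$;
\item a \emph{tag}: the heavy components share one tag, of probability $\delta/\sqrt\omega$, and each other component has its own, of probability $\delta/\sqrt{\wmin}$;
\item otherwise a \emph{bulk} symbol $(a,b)\in[D]\times\{\pm1\}$, with conditional probability $(1+\zeta t_qb\,\xi_{ia})/(2D)$.
\end{itemize}
Inactive coordinates emit only bulk symbols, by the same rule. We have used $2D+r+1\le\ell$ symbols. By \eqref{eq:sizes}, each component emits a non-bulk symbol in a given coordinate with probability at most $3\theta/\sqrt{\wmin}\le1/2$. Component $3$ is the one that masks the signal.

\begin{lemma}\label{lem:member}
All these mixtures belong to $\cM$, and they satisfy $\sigma_1\le6n/D=\kappa m\delta^2$.
\end{lemma}

\section{Applications in Crowdsourcing}

In the model of Dawid and Skene \cite{DS79}, coordinates are workers and samples are tasks. That model has $\ell=r$. Large alphabets arise when answers are open ended, so that there are many more possible responses than task types. Our instances then describe workers with a few frequent responses and a long tail of rare ones.

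Our bounds give the price of not knowing the types. With known types, averaging is $\eps$-accurate after $O(\ell\log r/\eps^2)$ tasks when $\wmin=1/(2r)$ and $\ell\ge r$. Now suppose the types are unknown, with $r\ge3$, $\kappa\ge100$, $\wmin=1/(2r)$ and $\ell\ge300\mu^2r^3$. Under \eqref{eq:n} we have $s^2\le\ell/r^2$, and so $\Gamma=O(\ell(1+s))$. Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(b) show that, for small $\eps$, the number of tasks needed is $\ell(1+s)/\eps^2$, up to $O(\log r)$. Up to this factor, unlabeled tasks are as good as labeled ones exactly when there are $n=\Omega(\mu\kappa\sqrt{r\ell})$ workers.

With unbalanced weights, Corollary~\ref{coro:light} shows that a rare kind of task can be costly even when its behavior is known. This happens when it provokes the same responses that distinguish the common kinds.

\section{Conclusion}

Under the assumptions of Jain and Oh, estimating the parameters takes $\ell^{3/2}/\sqrt{\wmin}$ samples, and a spectral method attains this. Their conjecture about $\wmin$ fails for the parameters. It holds for learning the distribution with a fixed number of components, where the obstacle to a linear rate is computational.

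Some gaps remain. Corollary~\ref{coro:tight} loses a factor $\log r$, and it requires a large alphabet and a small error. The running time in Theorem~\ref{thm:density} is exponential in $r^2$. Finally, Theorem~\ref{thm:hard} shows that $3/2$ is the best exponent valid for all $r$, but we do not know the best exponent for each fixed $r$.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:member}}

Let $A^{(i)}=B^{(i)T}B^{(i)}$ and $A=\sum_iA^{(i)}$. The eigenvalues of $A$ are $\sigma_1,\dots,\sigma_r$. When $A$ is invertible,
\begin{equation}\label{eq:gram}
\|U^{(i)}\|^2=\max_{v\ne0}\frac{v^TA^{(i)}v}{v^TAv}.
\end{equation}
Each symbol contributes $vv^T$ to $A^{(i)}$, where $v_q$ is $\sqrt{w_q}$ times the probability of the symbol under component $q$.

Put $\widetilde\theta=(\sqrt{w_q}\theta_q)_q$ and $\widetilde t=(\sqrt{w_q}t_q)_q$. In an active coordinate, the signal symbols contribute $2\widetilde\theta\widetilde\theta^T+2\delta^2\widetilde t\,\widetilde t^T$. Here $2\|\widetilde\theta\|^2\le4\theta^2$ and $2\|\widetilde t\|^2=2\omega\in[1,2]$. The $r-1$ tags give vectors of norm $\delta$ that are orthogonal to each other and to $\widetilde t$. In every coordinate, each bulk symbol has probability at most $1/D$, so the bulk contributes trace at most $1/D$. Therefore
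\[
\sigma_r\ge m\delta^2,\qquad\sigma_1\le m(2\delta^2+4\theta^2)+n/D\le6m\theta^2=\kappa m\delta^2 .
\]

The matrix $A^{(i)}$ does not depend on $\xi$, since negating $\xi_{ia}$ only swaps two symbols. So all active coordinates have the same $A^{(i)}$, and so do all inactive ones. Each nonempty group has at least $m$ members. Hence $A\succeq mA^{(i)}$, and \eqref{eq:gram} gives $\|U^{(i)}\|^2\le1/m\le\rho$. Finally, the heavy weights are at least $0.2\ge\wmin$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Take $\zeta=0$. Let $\mathbb P$ and $\mathbb P'$ be the mixtures with $p=1/2$ and $p=1/2+5\eps$. Their largest weights differ by $5\eps\omega>2\eps$, so an estimator yields a test with error at most $1/10$ under each. By Pinsker's inequality and $D_{\rm KL}\le\chi^2$, such a test needs $c/\chi^2(\mathbb P'\|\mathbb P)$ samples. We bound this divergence. The hypothesis on $\ell$ and \eqref{eq:sizes} give
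\begin{equation}\label{eq:sparse}
m\theta\le\sqrt{\wmin}/6 .
\end{equation}

The \emph{pattern} of a sample is what remains after erasing the signs of its signal symbols. Both heavy components give the pattern the same law $H$, which does not depend on $p$. So the pattern has the same law under $\mathbb P$ and $\mathbb P'$, and the posterior probability $h$ of a heavy type is the same function of the pattern. Let $J$ be the number of signal symbols and $Z$ the number of heavy tags. Given the pattern, the erased signs $b\in\{\pm1\}^J$ have density
\[
1-h+h\,\E_t\prod_{j\le J}\big(1+b_j\,t\,\delta/\theta\big)\ \ge\ 2^{-J}
\]
with respect to the uniform distribution, where $t=t_1$ with probability $p$ and $t=t_2$ otherwise.

Let $\Delta_k$ be the difference between the values of $\E\,t^k$ for the two choices of $p$. Then $\Delta_0=\Delta_1=\Delta_2=0$. Also $|\Delta_k|\le C\eps4^k$, since $t_1$ and $t_2$ are Lipschitz in $p$ and bounded by $2$. Any function $f$ of the pattern satisfies $\E[hf]=\omega\E_H[f]$. Parseval's identity therefore gives
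\begin{equation}\label{eq:chi}
\chi^2(\mathbb P'\|\mathbb P)\ \le\ \sum_{k\ge3}\Delta_k^2\Big(\frac\delta\theta\Big)^{2k}\,\E_H\Big[h\,2^J\binom Jk\Big].
\end{equation}

Consider a pattern in the support of $H$ with $Z=0$ and $J\ge3$. By \eqref{eq:sparse}, component $3$ emits a bulk symbol in each active coordinate with probability at least $1-1/(2m)$. So the probability of this pattern under $H$, divided by its probability under component $3$, is at most
\[
\wmin^{J/2}\big(1-1/(2m)\big)^{-m}\le2\wmin^{3/2}.
\]
Component $3$ has weight $\wmin$, so $h\le2\sqrt{\wmin}$. It follows that $h\le2\sqrt{\wmin}+Z$ on every pattern with $J\ge3$.

Under $H$, each active coordinate is independently a signal symbol with probability $2\theta$ and a tag with probability at most $\sqrt2\,\delta$. Summing over $k$-sets of coordinates,
\[
\E_H\Big[2^J\binom Jk\Big]=\binom mk(4\theta)^k(1+2\theta)^{m-k}\le\frac{2(4m\theta)^k}{k!}.
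\]
Inserting the factor $Z$ adds a sum over one more coordinate, which must be a tag. This multiplies the bound by at most $\sqrt2\,m\delta\le\sqrt{\wmin}$. Substituting into \eqref{eq:chi},
\[
\chi^2(\mathbb P'\|\mathbb P)\le C\eps^2\sqrt{\wmin}\sum_{k\ge3}\frac{(64m\delta^2/\theta)^k}{k!}\le\frac{C\eps^2\sqrt{\wmin}}{s^3},
\]
because $m\delta^2/\theta\le\min\{1,24/s\}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $p=1/2$, so that $t_1=1$ and $t_2=-1$. Take $\zeta=50\eps$ and a uniformly random $\xi$. The bound on $\eps$ gives $\zeta\le1/4$, $\eps\sqrt\kappa<1/2$ and $n\zeta^2\le1/s$.

\emph{An accurate estimate recovers most of $\xi$.} The non-bulk entries of the $\pi_q$ do not depend on $\xi$. On these entries, $\pi_q$ is at distance at least $d_q=\sqrt{m\delta^2/w_q}$ from $\pi_1$ for each $q\ne1$. For $q=2$ this comes from the signal symbols, and for $q\ge3$ from the tags. By Lemma~\ref{lem:member}, the errors allowed in $\pi_1$ and in $\pi_q$ are both at most $\eps\sqrt\kappa\,d_q<d_q/2$. So we can identify $\wh\pi_1$ as the output vector nearest to $\pi_1$ on these entries.

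Guess $\xi_{ia}$ by the sign of $\wh\pi_1^{(i)}(a,1)-\wh\pi_1^{(i)}(a,-1)$. The true difference has sign $\xi_{ia}$ and size at least $\zeta/(2D)$. Each wrong guess thus contributes at least $\zeta^2/(8D^2)$ to $\|\wh\pi_1-\pi_1\|^2$, which is at most $\eps^2\sigma_1/w_1\le24\eps^2n/D$. So at most a fraction $0.08$ of the $nD$ guesses are wrong. Allowing for failure of the estimator, the expected fraction is at most $0.18$.

\emph{Each sign is hard to recover.} Compare two values of $\xi$ that differ only at $(i,a)$. They give the same joint law to the type $q$ and the other coordinates $y_{-i}$. Given $y_{-i}$, only the probabilities of $y_i=(a,\pm1)$ change. Each is at least $1/(8D)$ and changes by at most $\zeta\,|\E[t_q\mid y_{-i}]|/D$. So the $\chi^2$-divergence is at most $16\zeta^2\Phi/D$, where
\[
\Phi=\E\big(\E[t_q\mid y_{-i}]\big)^2\le1 .
\]
Let $f_1,f_2$ be the laws of $y_{-i}$ under the two heavy components. Squared Hellinger distance is subadditive over independent coordinates, and $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$. Hence
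\[
\Phi\le\frac12\sum\frac{(f_1-f_2)^2}{f_1+f_2}\le\sum\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\le\frac{4m\delta^2}\theta+2n\zeta^2\le\frac{98}s .
\]
The divergence is therefore at most $C\eps^2/(\ell(1+s))$. With $c\,\ell(1+s)/\eps^2$ samples, the two laws of the data are within total variation $0.1$. Every guess is then wrong with probability at least $0.45$, a contradiction.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:views}}

Each block of $\E x$ is a probability vector, and $M_2\succeq(\E x)(\E x)^T$. So $\sigma_1\ge n/\ell$. Also $\sigma_r\le\|B_q\|^2\le nw_q$, which gives $w_q\ge1/(\kappa\ell)$. Incoherence gives $\|B^{(i)}\|^2\le\rho\sigma_1$. Hence, for every $a\in[\ell n]$,
\begin{equation}\label{eq:diag}
\Big(\sum_qw_q\pi_q(a)^2\Big)^{1/2}\le\sqrt{\rho\sigma_1}\le\kappa\sigma_r\sqrt{\rho/\sigma_1}\le s\,\sigma_r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
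For a function of the type, let $\|\cdot\|_{L^p}$ denote its norm under the weights $w$. For any $u$, conditional independence of the blocks gives ${\rm Var}(\ip ux\mid q)\le\sum_au_a^2\pi_q(a)$. By the triangle inequality and \eqref{eq:diag},
\begin{equation}\label{eq:condvar}
\big\|{\rm Var}(\ip ux\mid q)\big\|_{L^2}\le s\,\sigma_r\|u\|^2 .
\end{equation}
The squared conditional mean of $X_g$ is $(B^Tu_g)_q^2/w_q$. Its $L^1$ norm is at most $1$, and its $L^2$ norm is at most $\wmin^{-1/2}$. So $f_g(q)=\E[X_g^2\mid q]$ satisfies
\[
\|f_g\|_{L^1}\le1+s,\qquad\|f_g\|_{L^2}\le s+\wmin^{-1/2},\qquad\|f_g\|_{L^\infty}\le\|f_g\|_{L^2}/\sqrt{\wmin}.
\]
The first bound is the first claim. The $X_g$ are independent given $q$. By Cauchy--Schwarz, $\E[f_1f_2]\le(s+\wmin^{-1/2})^2\le\wmin V$. Then $\E[f_1f_2f_3]\le(s+\wmin^{-1/2})^2\|f_3\|_{L^\infty}\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:views}]
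The matrix $\E[xx^T]-M_2$ is block diagonal, and by \eqref{eq:condvar} its norm is at most $s\sigma_r$. Since $\|x\|^2=n$, the matrix Bernstein inequality \cite[Theorem 1.4]{Tro12} shows that the empirical second moment deviates from its mean by more than $t$ with probability at most
\[
2n\ell\exp\Big(-\frac{N_0t^2/2}{n(\kappa+s)\sigma_r+nt/3}\Big).
\]
For $t=\sigma_r/40$ this is at most $0.01$, because $n/\sigma_r\le\kappa\ell$.

Zeroing the diagonal blocks at most doubles an operator norm. The diagonal blocks of $M_2$ have norm at most $\rho\kappa\sigma_r\le\sigma_r/20$. So $\|S-M_2\|\le\sigma_r/10$, and $\|Q\|^2\le10/(9\sigma_r)$. This gives the bound on $Q_g$. Since $Q^TSQ=I$, the matrix $R=Q^TB$ satisfies $\|RR^T-I\|\le1/9$.

Over the random views, $\E R_g=R$ and
\[
\E\|R_g-R\|_F^2=2\sum_i\|Q^{(i)T}B^{(i)}\|_F^2\le2\rho\sigma_1\|Q\|_F^2\le3r\rho\kappa\le3/C_0 .
\]
By Markov's inequality, all three $R_g$ are within $0.4$ of $R$ with probability $0.99$.
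\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the following result.

\begin{theorem}[{\cite[Theorem 5.1]{AGH14}}]\label{thm:power}
Let $o_1,\dots,o_r\in\R^r$ be orthonormal and let $\lambda_q>0$. Suppose a symmetric tensor is within operator norm $\eps_0\le c\lambda_{\min}/r$ of $\sum_q\lambda_qo_q^{\otimes3}$. Given this tensor, the robust power method runs in time ${\rm poly}(r,\log(\lambda_{\max}/\eps_0))$. With probability $0.99$, its output satisfies $|\wh\lambda_q-\lambda_q|\le5\eps_0$ and $\|\wh o_q-o_q\|\le8\eps_0/\lambda_q$ for all $q$, after a permutation.
\end{theorem}

Condition on the event of Lemma~\ref{lem:views}. By homogeneity, Lemma~\ref{lem:var} applies, up to constants, to all vectors $u_g=Q_gv_g$ with $\|v_g\|\le C$. Since $\|B_q\|\le\sqrt{\sigma_1}$, it suffices to estimate each $\lambda_q$ to within $\eps\lambda_q/10$ and each $B_q$ to within $\eps\sqrt{\sigma_1}/10$. Let each batch have $N$ samples, and put
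\[
\beta=\sqrt{\Gamma/N},\qquad\alpha=r^{3/2}\beta .
\]
By Lemma~\ref{lem:var}, an entry of $\wh P_{gh}$ has variance at most $C\wmin\beta^2$, and an entry of $\wh T$ has variance at most $C\beta^2$. A column of $\wh K_g$ has mean squared error at most
\begin{equation}\label{eq:K}
Cn(1+s)/N\le C\sigma_1\beta^2 .
\end{equation}

\begin{proof}[Proof of part (a)]
Suppose $\alpha\le c/r$. By Markov's inequality, with probability $0.99$,
\[
\|\wh P_{gh}-P_{gh}\|_F\le C\alpha\sqrt{\wmin},\qquad\|\wh T-T\|_F\le C\alpha,\qquad\|\wh K_g-K_g\|_F\le C\alpha\sqrt{\sigma_1}.
\]
The matrices $P_{gh}$ and $R_3R_3^T$ have singular values in $[1/4,4]$. Near such matrices, products, inverses and inverse square roots are Lipschitz with absolute constants. So $\|\wh F_g-F_g\|\le C\alpha\sqrt{\wmin}$. Since $\|T\|\le8/\sqrt{\wmin}$, we get $\|\wh G-G\|\le C\alpha$. As $\lambda_q\ge1$, Theorem~\ref{thm:power} gives
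\begin{equation}\label{eq:rough}
|\wh\lambda_q-\lambda_q|\le C\alpha,\qquad\|\wh O-O\|_F^2\le C\alpha^2\sum_qw_q=C\alpha^2 .
\end{equation}
Then \eqref{eq:G} and $\|K_g\|\le2\sqrt{\sigma_1}$ give $\|\wh B_q-B_q\|\le C\alpha\sqrt{\sigma_1}$. Choose $N$ so that $\alpha\le c\eps$.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose $N=\lceil C\Gamma/\eps^2\rceil$, so that $\beta\le c\eps$. The bound on $\eps$ gives
\begin{equation}\label{eq:second}
\alpha\le c/r,\qquad\alpha^2\sqrt{r/\wmin}\le\beta .
\end{equation}
So the analysis of Stage 2 applies, and we condition on its success. Then $\|E_g\|\le C\alpha$, and the variance bounds above also hold for the moments of Stage 3.

Expand \eqref{eq:moments} with $I+E_g$ in place of $R_g$. The tensor $\sum_q\lambda_qe_q^{\otimes3}$ has norm at most $\wmin^{-1/2}$. So, up to errors of size $C\alpha^2/\sqrt{\wmin}$,
\[
(P_{gh})_{jk}\approx I_{jk}+(E_g)_{jk}+(E_h)_{kj},\qquad T^g_{jk}\approx\lambda_k(E_g)_{jk}\ \ (j\ne k),\qquad T_{qqq}\approx\lambda_q\Big(1+\sum_g(E_g)_{qq}\Big).
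\]
Together with \eqref{eq:rough}, this shows that each $(\wh E_g)_{jk}$ has bias at most $C\alpha^2/\sqrt{\wmin}$.

The variance of $(\wh E_g)_{jk}$ is at most $Cw_k\beta^2$. Indeed, the entries of $\wh P$ contribute $C\wmin\beta^2$, and the entry of $\wh T$ is always divided by $\max\{\wh\lambda_j,\wh\lambda_k\}\ge\lambda_k/2$. Now sum over $k$, using $\sum_kw_k=1$ and \eqref{eq:second}. Every row satisfies
\[
\E\|(\wh E_g-E_g)^Te_q\|^2\le C\beta^2 .
\]
It follows that $\E(\widetilde\lambda_q-\lambda_q)^2\le C\beta^2\lambda_q^2$. Next, writing $E$ for $E_{g'}$ and using $K_g=B_{[g]}(I+E^T)$,
\[
(\widetilde B_q-B_q)_{[g]}=(\wh K_g-K_g)e_q-(\wh K_g-K_g)\wh E^Te_q-K_g(\wh E-E)^Te_q-B_{[g]}(E^T)^2e_q .
\]
So for each fixed $q$, Markov's inequality shows that with probability $0.9$,
\[
|\widetilde\lambda_q-\lambda_q|\le C\beta\lambda_q,\qquad\|\widetilde B_q-B_q\|\le C\sqrt{\sigma_1}\,(\beta+\sqrt r\,\beta\alpha+\beta+\alpha^2)\le C\beta\sqrt{\sigma_1}.
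\]
By Hoeffding's inequality and a union bound, with probability $0.99$ this holds in more than two thirds of the batches, for every $q$. The selected copies then have at most three times these errors. The total failure probability is below $1/10$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{coro:tight} and~\ref{coro:light}}

\begin{proof}[Proof of Corollary~\ref{coro:tight}]
The hypothesis on $\ell$ says that $s^2\ge600\kappa^2/\wmin$. So $\Gamma=\Theta(\ell s+s^3/\sqrt{\wmin})$, which gives the displayed expression. By \eqref{eq:n}, $\ell\ge n\kappa\ge\mu^2r\kappa^2$. Hence $ns\le\ell$, $\kappa\le\sqrt\ell$ and $n\le\ell$. Both parts of Theorem~\ref{thm:lower} therefore apply. Also $N_0\le C\ell s\sqrt\ell\log\ell\le C\ell s/\eps^2$, so Theorem~\ref{thm:upper}(b) gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:light}]
Use Section~\ref{sec:inst} with $r=3$, $\zeta=0$ and $\wmin=200n^2/(\mu^2\ell)$. Component $3$ does not depend on $p$, so the proof of Theorem~\ref{thm:lower}(a) gives (ii). Deleting this component and renormalizing replaces every $A^{(i)}$ by a fixed multiple of a principal submatrix. This increases neither the condition number nor the ratio \eqref{eq:gram}. So (i) follows from Theorem~\ref{thm:upper}(a), with two components and incoherence $\mu\sqrt{3/2}$.
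\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}\label{sec:pfdensity}

We use hypothesis selection in its standard form \cite{DK14}. Suppose we can sample from and evaluate each of $M$ distributions, one of which is within total variation $\eta$ of the truth. Then $O(\log M/\eta^2)$ samples and ${\rm poly}(M,1/\eta)$ operations suffice to select one within $O(\eta)$, with probability $0.99$.

Run Stage 1 and estimate the $K_g$ from $N$ fresh samples. Let ${\cal V}\subseteq\R^{\ell n}$ be the direct sum of the column spaces of the $\wh K_g$, so that $\dim{\cal V}\le3r$. We have $(B_q)_{[g]}=K_gR_{g'}^{-T}e_q$ and $\|R_{g'}^{-1}\|\le2$. By the first bound in \eqref{eq:K}, with probability $0.99$ every $B_q$ is within $C\sqrt{nr(1+s)/N}$ of ${\cal V}$. Since $\sum_q\sqrt{w_q}\le\sqrt r$,
\[
\sqrt{n\ell}\,\sum_qw_q\,{\rm dist}(\pi_q,{\cal V})\le Cnr\sqrt{\ell(1+s)/N}\le\eta .
\]

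Take an $(\eta/\sqrt{n\ell})$-net of the ball of radius $\sqrt n$ in ${\cal V}$, and project its points onto the product of $n$ probability simplices. The projection does not increase distances to any $\pi_q$. Form all mixtures of $r$ such points, with weights on a grid of mesh at most $\eta/r$. There are $(n\ell/\eta)^{O(r^2)}$ of them. The total variation between two product distributions is at most the $\ell_1$ distance between their means, and hence at most $\sqrt{n\ell}$ times the Euclidean distance. So some candidate is within $O(\eta)$ of the truth. Apply hypothesis selection and rescale $\eta$. \qed

\medskip
With unlimited time, take ${\cal V}=\R^{\ell n}$ instead. This needs $O(nr\ell\log(nr\ell/\eta)/\eta^2)$ samples.

For KL-divergence, mix each coordinate of each output component with the uniform distribution at rate $\eta/n$. The total variation error becomes at most $2\eta$, and all probabilities become at least $(\eta/(n\ell))^n$. For $u>v>0$ we have $u\log(u/v)\le(u-v)(1+\log(u/v))$. So the KL-divergence is at most $2\eta(1+n\log(n\ell/\eta))$.

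\subsection{Proof of Theorem~\ref{thm:hard}}

Let $k$ be as in Hypothesis~\ref{hyp}. Put
\[
j_0=\lceil4/\gamma\rceil,\qquad d=2k^2+j_0,\qquad r=2^{d-1},\qquad\ell=2D+r,\qquad\tau=\sqrt{r/D}.
\]
Fix $n\ge r$, and let $D\to\infty$. Implied constants in this proof may depend on $n,k,\gamma$.

\paragraph{The mixture.}
For $\xi\in\{\pm1\}^D$, define $\mathbb P_\xi$ as follows. The type is a uniform $u\in\{\pm1\}^d$ with $\prod_iu_i=1$. Coordinate $i$ is a pair $(a_i,b_i)$, with $a_i$ uniform in $[D]$. For $i\le d$ we set $b_i=u_i\xi(a_i)$, except that $b_1$ is negated with probability $1/4$. For $i>d$, the sign $b_i$ is uniform. Finally, each coordinate is independently overwritten with probability $\tau$ by a tag that names $u$.

This is a uniform mixture of $r$ product distributions. The tags contribute $(\tau^2/r)I=I/D$ to each $A^{(i)}$, and the other symbols contribute trace at most $1/D$. So $I/D\preceq A^{(i)}\preceq2I/D$. The condition number is at most $2$, and \eqref{eq:gram} gives $\|U^{(i)}\|^2\le2/n$, as required.

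In a sample without tags, the indices are uniform. The product $\prod_{i\le d}b_i$ equals $\prod_{i\le d}\xi(a_i)$ with probability $3/4$, and the signs are uniform given this product and the indices.

\paragraph{Simulating tagged samples.}
Suppose a learner uses $N=\ell^{3/2-\gamma}$ samples. We are given $D^{3/2-\gamma/2}$ equations with noise rate $\nu=1/(4d)$. We simulate $N$ training samples, and $D$ test samples that have no tags.

First draw all the indices, and the overwritten positions of the training samples. Let $X\subseteq[D]$ be the set of indices drawn for samples that contain a tag. Then $\E|X|=O(N\tau)=O(D^{1-\gamma})$, so $|X|\le D^{1-\gamma/2}$ with probability $1-o(1)$.

Choose fresh uniform values for $\xi$ on $X$. Off $X$, let $\xi$ be the unknown secret of the equations. This $\xi$ is uniform and independent of everything drawn in the first step. The tagged samples involve only known values of $\xi$, so we generate them directly.

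\paragraph{Equations of other arities.}
Discard all equations that touch $X$. With probability $1-o(1)$ this removes an $o(1)$ fraction, and the remaining equations have independent uniform indices in $[D]\setminus X$. Keep half of them as they are. In the other half, pair up equations with the same first index, which leaves at most $D$ unpaired. Multiplying a pair cancels that index and gives an equation of arity $2k-2$. The pairing depends only on first indices, so the other indices remain independent and uniform.

Since $k$ is odd, $k$ and $2k-2$ are coprime. So every integer in $[2k^2,d]$ is a nonnegative integer combination of them. By multiplying unused equations, we can therefore produce an independent equation of any arity in this range. It uses at most $d$ original equations, so its noise sign has mean at least $(1-2\nu)^d\ge1/2$. We add independent noise to make the error rate exactly $1/4$. The supply suffices for $N+D$ such equations, since $N+D=o(D^{3/2-\gamma/2})$.

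\paragraph{Simulating untagged samples.}
For an untagged sample, let ${\cal J}=\{i\le d:a_i\notin X\}$. Its indices are independent of $X$, so $|{\cal J}|<2k^2$ has probability at most $2^d(|X|/D)^{j_0}=O(D^{-2})$. With probability $1-o(1)$, this happens for none of the samples.

Take a fresh equation of arity $|{\cal J}|$, with label $\chi$, and replace $(a_i)_{i\in{\cal J}}$ by its indices. This preserves their conditional law. Draw the signs uniformly subject to
\[
\prod_{i\le d}b_i=\chi\prod_{i\le d,\ i\notin{\cal J}}\xi(a_i).
\]
If the equations are genuine, then up to total variation $o(1)$ we have produced independent samples from $\mathbb P_\xi$, with the test samples conditioned to have no tags. If the labels are random, all signs in the untagged samples are independent and uniform.

\paragraph{The test.}
Run the learner on the training samples, within its time bound, to obtain $\wh{\mathbb P}$. Reject if the simulation fails or no circuit is returned. For an untagged $y$, let $y'$ be $y$ with $b_1$ negated. Accept if the average of ${\rm sign}(\wh{\mathbb P}(y)-\wh{\mathbb P}(y'))$ over the test samples exceeds $1/20$.

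With random labels, these terms are conditionally independent with mean zero, so we accept with probability $o(1)$.

With genuine equations, $\wh{\mathbb P}$ is within $1/10$ of $\mathbb P_\xi$ with probability $9/10-o(1)$. Assume this holds. The set $Y$ of untagged $y$ with $\wh{\mathbb P}(y)>\wh{\mathbb P}(y')$ maximizes $\wh{\mathbb P}(Y)-\wh{\mathbb P}(Y')$, where $Y'=\{y':y\in Y\}$. Compare it with the set $Y_*$ of untagged $y$ satisfying $\prod_{i\le d}b_i\xi(a_i)=1$. We get
\[
\mathbb P_\xi(Y)-\mathbb P_\xi(Y')\ \ge\ \mathbb P_\xi(Y_*)-\mathbb P_\xi(Y_*')-\frac4{10}\ =\ \frac{(1-\tau)^n}2-\frac4{10}\ =\ \frac1{10}-o(1).
\]
So the terms have mean at least $1/10-o(1)$, and we accept with probability at least $9/10-o(1)$. This contradicts Hypothesis~\ref{hyp}. \qed

\end{document}
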